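\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Noise Laws and the Order-3/2 Barrier\\ for the Universal Local Error of the EDM Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brosse and Dalalyan (2026) showed that one step of the first-order EDM predictor, of relative size
$a$ at noise level $\sigma$, has root-mean-square bias $O(\sigma d^{3/2}a^2)$ whatever the data law
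on $\R^d$. We determine how far such a bound can be improved, even if the noise need not be
Gaussian. For every noise whose variance per coordinate is bounded above and whose entropy per
coordinate is bounded below, the worst-case bias is at least of order
$\sigma\min\{\sqrt d\,a^{3/2},\,d\,a^2\}$. A dimension-free bound per coordinate therefore has order
at most $3/2$. The Student noise of Poisson flow models attains this limit, whereas no isotropic
log-concave noise exceeds the trivial order one. For Student noise with $k\ge21$ degrees of freedom,
including the Gaussian case $k=\infty$, we find the worst-case bias up to absolute constants,
jointly in $d$, $k$ and $a$. Finally, the best noise and the best $K$-step schedule on a dyadic
range of noise levels give a worst-case sum of biases of order $\min\{\sqrt{d/K},\,d/K\}$.
\end{abstract}

\section{Introduction}

The first-order EDM predictor (Karras et al., 2022), also known as DDIM (Song et al., 2021),
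advances along the probability flow while holding the denoised estimate fixed. Its local error is
thus decided by how fast this estimate can move along an exact trajectory. A bound on this motion
that holds for all data laws is valuable, because little is known about the regularity of real data.

Brosse and Dalalyan (2026) obtained such a universal bound, removing the bounded-support assumption
of Beyler and Bach (2025). They show that the acceleration of the flow is $O(d^{3/2}/\sigma)$ in
$\mathbb L_2$, so that a step from $\sigma$ to $(1-a)\sigma$ has bias $O(\sigma d^{3/2}a^2)$. They
ask whether the true dimension factor is $\sqrt d$, $d$ or $d^{3/2}$. Gao and Jiao (2026) found that
it is $d^{5/4}$, which settles the limit $a\to0$. They also note that the worst-case bias has order
$\sigma\sqrt d$ when $a$ is held fixed.

These results leave two questions. What happens between infinitesimal and fixed steps? And how much
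of the dimension dependence is due to the noise being Gaussian? The second question is suggested by
the argument of Brosse and Dalalyan, in which the data law drops out and only moments of the noise
remain. The noise is a design choice: Poisson flow models (Xu et al., 2023) run the same predictor
with Student noise. Since the noise has norm about $\sqrt d$, the natural hope is a bound
$O(\sigma\sqrt d\,a^2)$, which would be dimension-free per coordinate.

We show that this hope fails, but that order $3/2$ is achievable; see Table~\ref{tab:rates}.

\begin{table}[h]
\centering
\begin{tabular}{@{}llccc@{}}
\toprule
exact order for & lower bound for & $a\le d^{-1}$ & $d^{-1}\le a\le d^{-1/2}$ & $d^{-1/2}\le a\le\frac12$\\
\midrule
Gaussian noise & log-concave noise & $d^{5/4}a^2$ & $d^{3/4}a^{3/2}$ & $d^{1/2}a$\\
Student noise, $k$ fixed & any admissible noise & $d\,a^2$ & $d^{1/2}a^{3/2}$ & $d^{1/2}a^{3/2}$\\
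\bottomrule
\end{tabular}
\caption{Worst-case one-step bias at $\sigma=1$, for noise with identity covariance.}
\label{tab:rates}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item \textbf{A lower bound for general noise.}
We bound the worst-case bias from below using only the second moment, the entropy and the varentropy
of the noise (Theorem~\ref{thm:lower}). The more concentrated the log-density of the noise, the
larger the bound. This identifies the source of the Gaussian exponent $5/4$.

\item \textbf{Matching upper bounds.}
For Student and Gaussian noise, the lower bound is sharp for all $a\le1/2$
(Theorem~\ref{thm:student}). The order $3/2$ does not follow from an acceleration estimate. It comes
from a mean-square H\"older-$1/2$ bound on the denoised estimate along the flow.

\item \textbf{Accumulated bias.}
For any schedule on $[1/2,1]$, a single data law is hard at all steps at once
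(Theorem~\ref{thm:sum}). This determines how far the sum of local biases, which is $O(d^{3/2}/K)$ in
the global bound of Brosse and Dalalyan, can be reduced.
\end{enumerate}

All results concern the exact denoiser. The appendices contain the proofs, together with the
earlier work on which each argument draws.

\section{Setting and Modulus of Continuity}
\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and
$\|U\|_p=(\E|U|^p)^{1/p}$. The noise $Z\sim\nu$ is called admissible if it satisfies the following
condition for some $M\ge0$, which we think of as independent of $d$.

\begin{assumption}\label{ass:noise}
The law $\nu$ has a positive $C^1$ density $f$ on $\R^d$, and
\[
\E|Z|^2\le d,\qquad -\E\log f(Z)\ge\tfrac d2\log(2\pi e)-Md .
\]
\end{assumption}

When $\E|Z|^2=d$, the entropy condition says that the Kullback--Leibler divergence of $\nu$ from
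$\mathcal N(0,I_d)$ is at most $M$ per coordinate.

Let $X_0\sim q$ be independent of $Z$. Unless stated otherwise, $q$ has compact support. Set
\[
X_\sigma=X_0+\sigma Z,\qquad D_\sigma(x)=\E[X_0\mid X_\sigma=x],\qquad
v_\sigma(x)=\frac{x-D_\sigma(x)}{\sigma}=\E[Z\mid X_\sigma=x].
\]
The exact trajectory solves $\dot x_\sigma=v_\sigma(x_\sigma)$ with $x_1$ distributed as $X_1$. Then
$x_\sigma$ has the law of $X_\sigma$ for every $\sigma>0$ (Appendix~\ref{app:setting}). The EDM
predictor from $\sigma$ to $(1-a)\sigma$ is the map $x\mapsto(1-a)x+aD_\sigma(x)$. Following Brosse
and Dalalyan, we define its local bias, and we take the worst case over data laws:
\[
\delta_q(\sigma,a)=\bigl\|x_{(1-a)\sigma}-(1-a)x_\sigma-aD_\sigma(x_\sigma)\bigr\|_2,
\qquad \cB_\nu(a)=\sup_q\delta_q(1,a).
\]
By scaling, $\sigma\cB_\nu(a)$ is the smallest bound at level $\sigma$ that is valid for all $q$.

\paragraph{The denoised trajectory.}
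Let $Y_\sigma=D_\sigma(x_\sigma)$. Its worst-case modulus of continuity in the logarithm of the
noise level is
\[
\omega_\nu(\lambda)=\sup_q\ \sup_{0\le h\le\lambda}\|Y_1-Y_{e^{-h}}\|_2 .
\]
The bias is an average of increments of $Y$. The next statement shows that, in the worst case, this
averaging gains only a constant.

\begin{proposition}\label{prop:modulus}
For $0<a\le1/2$ and $\lambda=-\log(1-a)$,
\[
\cB_\nu(a)\le a\,\omega_\nu(\lambda)\le128\,\cB_\nu(a).
\]
\end{proposition}

One always has $\omega_\nu\le2\sqrt d$. The bound $\cB_\nu(a)\le2\sqrt d\,a$ is therefore trivial:
a step that does not move at all satisfies it too.

\section{A Lower Bound for General Noise}
\label{sec:lower}

Let $V_\nu=\Var(\log f(Z))\in(0,\infty]$ be the varentropy of the noise, and let $m_\nu$ be the
point of $[1,d^2]$ nearest to $d^2/V_\nu$. For $m\ge1$, define the rate
\[
\cR_m(a)=\sqrt d\,\min\bigl\{a,\ m^{1/4}a^{3/2},\ m^{1/4}d^{1/2}a^2\bigr\}.
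\]

\begin{theorem}[Universal lower bound]\label{thm:lower}
Under Assumption~\ref{ass:noise}, there is $c>0$ depending only on $M$ such that, for all $d\ge1$
and $0<a\le1/2$,
\[
\cB_\nu(a)\ \ge\ c\,\cR_{m_\nu}(a)\ \ge\ c\min\{\sqrt d\,a^{3/2},\ d\,a^2\}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, scatters random atoms over a flat background. The posterior
odds of the atom that generated $X_\sigma$ are roughly proportional to $\sigma^{-d}f(Z)$. The atom
is therefore detected within a range of $\log\sigma$ of width $1/d$, whatever the noise, and the
denoised estimate then jumps by about $\sqrt d$. The noise can only spread these jumps over
different levels, through the fluctuations of $d^{-1}\log f(Z)$. Some step of size $a\ge1/d$ must
contain a fraction of order $\min\{1,a\sqrt{m_\nu}\}$ of them. Proposition~\ref{prop:modulus} lets
us count the jumps from the marginal laws of $Y$, without solving the flow.

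\paragraph{Consequences.}
We use two known facts about log-concave densities on $\R^d$. Their varentropy is at most $d$
(Fradelizi et al., 2016). If they are isotropic, then $\sup f\le C^d$ for an absolute constant $C$,
by the slicing theorem (Klartag and Lehec, 2025). For a positive $C^1$ isotropic log-concave
density, Assumption~\ref{ass:noise} thus holds with an absolute $M$, and $m_\nu\ge d$.

\begin{corollary}\label{cor:barrier}
Let $(\nu_d)_{d\ge1}$ satisfy Assumption~\ref{ass:noise} with a common $M$. Suppose that
$\cB_{\nu_d}(a)\le C\sqrt d\,a^r$ for all $d$ and all $a\le1/2$. Then $r\le3/2$. If the $\nu_d$ are
log-concave, or are powers of one law on $\R$ with finite varentropy, then $r\le1$.
\end{corollary}

Take $a=1/d$ for the first claim. For the second, take $a=d^{-1/2}$ and use $V_{\nu_d}=O(d)$.

Letting $a\to0$ shows that the constant in any quadratic universal bound is at least
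$c\,d\,m_\nu^{1/4}$. The factor $\sqrt d$ is never possible, and $d^{5/4}$ is necessary for all
isotropic log-concave noise. The factor $d^{3/2}$ can be necessary as well: for $d\ge2$, the
isotropic density proportional to $\exp(-(|z|/R)^d)$ is log-concave and has $V_\nu=1$, because
$(|Z|/R)^d$ is a standard exponential variable.

\section{Sharp Bounds for Student and Gaussian Noise}
\label{sec:student}

Let $G\sim\mathcal N(0,I_d)$ and $A\sim\chi^2_k$ be independent, and let $\nu_{d,k}$ be the law of
\[
Z=\sqrt T\,G,\qquad T=(k-2)/A .
\]
It has identity covariance and density proportional to $(k-2+|z|^2)^{-(d+k)/2}$. Up to scale, it is
the perturbation kernel of PFGM++ with $k$ augmented dimensions (Xu et al., 2023). For $k=\infty$ we
set $T=1$, which gives Gaussian noise.

\begin{theorem}[Sharp universal bias]\label{thm:student}
There are absolute constants $c,C>0$ such that, for $d\ge1$, $21\le k\le\infty$, $m=\min\{d,k\}$ and
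$0<a\le1/2$,
\[
c\,\cR_m(a)\ \le\ \cB_{\nu_{d,k}}(a)\ \le\ C\,\cR_m(a).
\]
The bound $\delta_q(\sigma,a)\le C\sigma\cR_m(a)$ holds for every Borel probability measure $q$.
\end{theorem}

For fixed $k$ this matches the second inequality of Theorem~\ref{thm:lower}. Student noise is thus
optimal among admissible noises, up to constants, at all these step sizes simultaneously. For
$k=\infty$ we obtain the first row of Table~\ref{tab:rates}, which is the sharp form of the local
bound of Brosse and Dalalyan. Its limit $a\to0$ is the result of Gao and Jiao.

\paragraph{Stability under additional noise.}
Let $B_\tau\sim\mathcal N(0,\tau I_d)$ be independent of the other variables, and set
\[
D_{\sigma,\tau}(x)=\E[X_0\mid X_\sigma+B_\tau=x],\qquad w(z)=1+|z|^4/d^2 .
\]

\begin{lemma}\label{lem:stability}
In the setting of Theorem~\ref{thm:student}, for compactly supported $q$, $\sigma\in[1/2,1]$ and
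$0<\tau\le2$,
\[
\E\bigl[w(Z)\,|D_{\sigma,\tau}(X_\sigma+B_\tau)-D_\sigma(X_\sigma)|^2\bigr]\le C\,\tau d\sqrt m .
\]
\end{lemma}

The factor $\sqrt m$ is the size of $\Delta f/f$, so the gain comes from the Student density being
nearly harmonic. Letting $\tau\to0$ bounds the Jacobian of $D_\sigma$ and gives the quadratic
regime.

For the order $3/2$, we approximate $D_\sigma$ by a heat-smoothed field $g_\sigma$ at scale
$\tau\approx a$. Conditionally on $X_0$ and $T$, the derivative of $g_\sigma$ in the direction $Z$
is the sum of an Ornstein--Uhlenbeck term and a Laplacian. The first has a dimension-free bound by
Hermite expansion. Bounding the second through the Hessian would lose a factor $\sqrt d$. Instead we
average over $\tau$ and integrate by parts in that variable. Appendix~\ref{app:student} gives the
details.

\section{Accumulated Bias}
\label{sec:sum}

The hard data law in Theorem~\ref{thm:lower} depends on the step. One might hope that no single law
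is hard at many steps, so that the sum of the biases is much smaller than the sum of the lower
bounds. The next theorem excludes this.

\begin{theorem}[Optimal accumulated bias]\label{thm:sum}
Let Assumption~\ref{ass:noise} hold, and suppose that $|z|f(z)\to0$ as $|z|\to\infty$. Let
$1=\sigma_0>\dots>\sigma_K=1/2$ and $a_j=1-\sigma_{j+1}/\sigma_j$. There is a compactly supported
$q$ such that $\delta_q(\sigma_j,a_j)\ge c\,\cR_1(a_j)$ for every $j$, and
\[
\sum_{j=0}^{K-1}\delta_q(\sigma_j,a_j)\ \ge\ c\min\Bigl\{\sqrt{d/K},\ d/K\Bigr\},
\]
where $c>0$ depends only on $M$. Conversely, for $\nu_{d,k}$ with $21\le k<\infty$ and equally
spaced levels, the sum is at most $Ck^{1/4}\min\{\sqrt{d/K},\,d/K\}$ for every $q$.
\end{theorem}

The data law is a mixture of distant copies of the previous construction, dilated at random; see
Appendix~\ref{app:sum}. The global bound of Brosse and Dalalyan multiplies the sum of the low-noise
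biases by an amplification factor. Theorem~\ref{thm:sum} shows that no sharper local estimate,
schedule or admissible noise brings that sum down to $O(\sqrt d/K)$ for all data laws.

\section{Discussion and Limitations}

A local bound that holds for all data can be quadratic in the step, or dimension-free per
coordinate, but not both. The best quadratic constant is of order $d$, the best dimension-free order
is $3/2$, and Student noise attains each of them.

Our lower bounds concern the bias along trajectories. They do not bound the final Wasserstein error
from below, since local errors need not add up. Nor do we claim that Student noise gives better
samples. Its advantage here is uniformity in the noise level: for Gaussian noise, the mean squared
acceleration is already $O(d^2)$ after integration over levels (Jain and Zhang, 2025). The hard data
laws have large supports, and the threshold $k\ge21$ has not been optimized. We do not know whether
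the entropy condition can be dropped for noise with identity covariance.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ambrosio, L., N. Gigli and G. Savar\'e (2008). \emph{Gradient Flows in Metric Spaces and in the
Space of Probability Measures}, 2nd ed. Birkh\"auser.

Benton, J., V. De Bortoli, A. Doucet and G. Deligiannidis (2024). Nearly $d$-linear convergence
bounds for diffusion models via stochastic localization. ICLR.

Beyler, E. and F. Bach (2025). Convergence of deterministic and stochastic diffusion-model samplers:
a simple analysis in Wasserstein distance. arXiv:2508.03210.

Biroli, G., T. Bonnaire, V. De Bortoli and M. M\'ezard (2024). Dynamical regimes of diffusion
models. \emph{Nature Communications} 15.

Brosse, N. and A. S. Dalalyan (2026). Universal local error and realized amplification for the
first-order EDM predictor. arXiv:2610.10190.

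Fradelizi, M., M. Madiman and L. Wang (2016). Optimal concentration of information content for
log-concave densities. \emph{High Dimensional Probability VII}.

Gao, Y. and Y. Jiao (2026). Distribution-free regularity bounds for diffusion models.
arXiv:2612.37978.

Guan, Y., K. Balasubramanian and S. Ma (2025). Mirror flow matching with heavy-tailed priors for
generative modeling on convex domains. arXiv:2510.08929.

Jain, N. and T. Zhang (2025). A sharp KL-convergence analysis for diffusion models under minimal
assumptions. arXiv:2508.16306.

Karras, T., M. Aittala, T. Aila and S. Laine (2022). Elucidating the design space of diffusion-based
generative models. NeurIPS.

Klartag, B. and J. Lehec (2025). Affirmative resolution of Bourgain's slicing problem using Guan's
bound. \emph{Geometric and Functional Analysis}.

Polyanskiy, Y., H. V. Poor and S. Verd\'u (2010). Channel coding rate in the finite blocklength
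regime. \emph{IEEE Transactions on Information Theory} 56.

Song, J., C. Meng and S. Ermon (2021). Denoising diffusion implicit models. ICLR.

Xu, Y., Z. Liu, Y. Tian, S. Tong, M. Tegmark and T. Jaakkola (2023). PFGM++: unlocking the potential
of physics-inspired generative models. arXiv:2302.04265.

Xun, Z. and E. Price (2026). Query lower bounds for diffusion sampling. Preprint.

Zhou, Y., L. Zheng, Y. Chen and G. Li (2026). Flow matching from non-Gaussian sources: a theory of
efficient sampling. arXiv:2611.26407.
\par\endgroup

\appendix

\section{Setting and Modulus of Continuity}
\label{app:setting}

\subsection{The Exact Flow}

For compactly supported $q$, the map $(\sigma,x)\mapsto D_\sigma(x)$ is bounded and $C^1$. Hence $v$
is $C^1$ with linear growth, and its flow is global. For a test function $\varphi$,
\[
\frac{\dd}{\dd\sigma}\E\varphi(X_\sigma)=\E\langle\nabla\varphi(X_\sigma),Z\rangle
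=\E\langle\nabla\varphi(X_\sigma),v_\sigma(X_\sigma)\rangle ,
\]
and $\|v_\sigma(X_\sigma)\|_2\le\sqrt d$. We apply the following result (Ambrosio et al., 2008,
Proposition 8.1.8). Suppose that a narrowly continuous curve of laws on a compact time interval
solves the continuity equation, for a velocity that is $C^1$ and integrable against the curve. Then
the flow exists from almost every initial point and transports the curve. Thus $x_\sigma$ has the
law of $X_\sigma$.

Dilating $q$ by a factor $s>0$ has the effect
\begin{equation}\label{eq:scaling}
Y_\sigma\ \mapsto\ sY_{\sigma/s},\qquad \delta_q(\sigma,a)\ \mapsto\ s\,\delta_q(\sigma/s,a).
\end{equation}
For $\sigma'\le\sigma$ we have $\|x_\sigma-x_{\sigma'}\|_2\le(\sigma-\sigma')\sqrt d$. Since
$Y_\sigma=x_\sigma-\sigma v_\sigma(x_\sigma)$, this gives
\begin{equation}\label{eq:trivial}
\|Y_\sigma-Y_{\sigma'}\|_2\le2\sigma\sqrt d .
\end{equation}

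\subsection{Proof of Proposition~\ref{prop:modulus}}

Fix $a\le1/2$ and $\lambda=-\log(1-a)$, so that $a\le\lambda\le2a$ and $\lambda\le\log2$. Let $\xi$
have density $\frac{1-a}{a}e^u$ on $[0,\lambda]$. This density is increasing and is at least
$1/(2\lambda)$.

For a curve $\zeta$ on $[0,\infty)$ with values in a Hilbert space, put
$\omega_\zeta(\lambda)=\sup_{|s-t|\le\lambda}\|\zeta(s)-\zeta(t)\|$. The triangle inequality gives
\begin{equation}\label{eq:subadd}
\omega_\zeta(\lambda)\ge\frac{\lambda}{2\lambda'}\,\omega_\zeta(\lambda')
\qquad\text{for }\lambda\le\lambda' .
\end{equation}

\begin{lemma}\label{lem:curve}
Let $\zeta$ be bounded and continuous, and set
$\varepsilon=\sup_{t\ge0}\|\zeta(t)-\E_\xi\zeta(t+\xi)\|$. Then
$\varepsilon\le\omega_\zeta(\lambda)\le128\,\varepsilon$.
\end{lemma}

\begin{proof}
The first inequality is immediate. For the second, take two times at distance at most $\lambda$.
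After shifting the curve, they are $0$ and some $h\in[0,\lambda]$.

From $t\in[0,\lambda]$, run a random walk $(\mathsf S_i)$ whose steps are independent copies of
$\xi$. Let $N$ be the first index with $\mathsf S_N>\lambda$. Since $\mathsf S_N\le2\lambda$ and
$\E\xi\ge\lambda/2$, Wald's identity gives $\E N\le4$. Conditioning each term on the past,
\[
\|\zeta(t)-\E\zeta(\mathsf S_N)\|
=\Bigl\|\sum_{i\ge0}\E\bigl[\one\{N>i\}\bigl(\zeta(\mathsf S_i)-\zeta(\mathsf S_{i+1})\bigr)\bigr]\Bigr\|
\le4\varepsilon .
\]
If $t\ge\lambda/2$, then $\mathsf S_N$ has density at least $1/(2\lambda)$ on
$(\lambda,3\lambda/2]$. If $t<\lambda/2$, the first step lands in $[\lambda/2,\lambda]$ with
probability at least $1/4$, so this density is at least $1/(8\lambda)$. The laws of $\mathsf S_N$
for $t=0$ and $t=h$ therefore share mass $1/16$, and both live on $(\lambda,2\lambda]$. Hence
$\|\zeta(0)-\zeta(h)\|\le8\varepsilon+\frac{15}{16}\omega_\zeta(\lambda)$. Taking the supremum over
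the two times concludes.
\end{proof}

The flow satisfies $\frac{\dd}{\dd\sigma}(x_\sigma/\sigma)=-Y_\sigma/\sigma^2$. Integrating from
$\sigma'=(1-a)\sigma$ to $\sigma$ gives
\[
x_{\sigma'}-(1-a)x_\sigma-aY_\sigma
=\sigma'\int_{\sigma'}^{\sigma}(Y_s-Y_\sigma)\frac{\dd s}{s^2}
=a\,\E_\xi\bigl[Y_{\sigma e^{-\xi}}-Y_\sigma\bigr].
\]
The curve $\zeta_q(t)=Y_{e^{-t}}$ is bounded and continuous in $\mathbb L_2$, and the last identity
reads
\begin{equation}\label{eq:bias-curve}
\delta_q(e^{-t},a)=a\,\|\zeta_q(t)-\E_\xi\zeta_q(t+\xi)\|_2 .
\end{equation}
By \eqref{eq:scaling}, $\sup_q\sup_{t\ge0}\delta_q(e^{-t},a)=\cB_\nu(a)$ and
$\sup_q\omega_{\zeta_q}=\omega_\nu$. Lemma~\ref{lem:curve} now proves the proposition. It also
follows that $\omega_\nu$ satisfies \eqref{eq:subadd}. \qed

\section{A Lower Bound for General Noise}
\label{app:lower}

In this appendix, $c$ and $C$ depend only on $M$. Define a family of intensities $\beta_t$ and a
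random variable $H$ by
\[
\beta_t=(2\pi e)^{-d/2}e^{-dt}\quad(t\in\R),\qquad f(Z)=\beta_H .
\]
Then $\E H\ge-M$ and $\Var H=V_\nu/d^2$. We write $\vol(\rho)$ for the volume of a ball of radius
$\rho$. The standard estimate $\vol(\rho)\le(2\pi e\rho^2/d)^{d/2}$ gives
\begin{equation}\label{eq:volume}
\beta_t\vol(\rho)\le\bigl(\rho e^{-t}/\sqrt d\bigr)^d .
\end{equation}

\subsection{A Window for the Log-Density}

\begin{lemma}\label{lem:window}
There are $t_0\in[-C,C]$ and $0<\ell\le Cm_\nu^{-1/2}$ such that
$\Prob(t_0\le H\le t_0+\ell)\ge1/2$.
\end{lemma}

\begin{proof}
For $t\ge0$ and $\rho=\sqrt d\,e^{t/3}$, Markov's inequality and \eqref{eq:volume} give
\[
\Prob(H>t)\le\Prob(|Z|>\rho)+\beta_t\vol(\rho)\le2e^{-2t/3}.
\]
Thus $\E H_+\le3$ and $\E|H|=2\E H_+-\E H\le M+6$. If $m_\nu=1$, take the interval
$[-2M-12,\,2M+12]$. If $m_\nu>1$, then $\Var H\le1/m_\nu$, and Chebyshev's inequality applies to the
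interval with center $\E H$ and radius $\sqrt{2/m_\nu}$.
\end{proof}

\subsection{Random Atoms over a Flat Background}

For $t\in\R$ and $n\ge1$, let $Q$ be the centered cube of volume $|Q|=n/\beta_t$. Draw
$y_1,\dots,y_n$ independently and uniformly in $Q$, and set
\[
q_{t,n}=\frac1{2n}\sum_{i=1}^n\operatorname{Dirac}(y_i)+\frac12\operatorname{Unif}(Q),
\qquad \varrho(y)=\min_i|y-y_i| .
\]
Probabilities and expectations below include the randomness of the atoms. With
$f_\sigma(z)=\sigma^{-d}f(z/\sigma)$, the density of $X_\sigma$ given the atoms is
\[
\frac1{2|Q|}\Bigl(b(x)+\sum_{i=1}^nF_i(x)\Bigr),\qquad
F_i(x)=\frac{f_\sigma(x-y_i)}{\beta_t},\quad b(x)=\int_Qf_\sigma(x-y)\,\dd y .
\]
The numbers $F_i(x)$ and $b(x)$ are the unnormalized posterior weights of the atoms and of the
background. We have $b\le1$, $\int b=|Q|$, and $\E F_i(x)=b(x)/n$ for each fixed $x$.

\begin{lemma}[Detection of an atom]\label{lem:detection}
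Let $F=f(Z)/\beta_t$. For $r,s>0$ and the data law $q_{t,n}$,
\begin{align}
\limsup_{n\to\infty}\Prob\bigl(\varrho(Y_1)\le r\bigr)
&\le\tfrac12\,\E\bigl[(1+2/F)\one\{F\ge1\}\bigr]+2\beta_t\vol(2r),\label{eq:far}\\
\Prob\bigl(\varrho(Y_s)\le r/2\bigr)
&\ge\tfrac12\,\E\bigl(1-\Gamma s^d/F\bigr)_+,\qquad \Gamma=4s(|Z|+\sqrt d)/r .\label{eq:near}
\end{align}
\end{lemma}

\begin{proof}
Given the atoms, $Y_\sigma$ has the law of $D_\sigma(X_\sigma)$.

First let $\sigma=1$. For fixed $x$, put $W=b+\sum_{i\ge2}F_i$, and let $D^-$ be the posterior mean
computed without the first atom. The pair $(W,D^-)$ is independent of $y_1$. Moreover $W\ge b$,
$\E W\le2b$, and
\[
D_1(x)-y_1=\frac{W}{F_1+W}\,(D^--y_1).
\]
A union bound over the atoms and symmetry give
\[
\Prob\bigl(\varrho(Y_1)\le r\bigr)\le\frac{\beta_t}2
\int\E\bigl[\one\{|D_1(x)-y_1|\le r\}\,(F_1+W)\bigr]\dd x .
\]
On $\{F_1<b\}$ we have $F_1+W\le2W$, so the indicator forces $|D^--y_1|\le2r$. Given $(W,D^-)$, this
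has probability at most $\vol(2r)/|Q|$. The contribution of $\{F_1<b\}$ is thus at most
$2\beta_t\vol(2r)$.

On $\{F_1\ge b\}$ we drop the indicator and use $\E W\le2b$ with the independence of $W$ and $y_1$.
After the substitution $x=y_1+z$, this contribution is at most
\[
\tfrac12\,\E\bigl[(1+2\bar b/F)\one\{F\ge\bar b\}\bigr],\qquad \bar b=b(y_1+Z).
\]
Let $Z'$ be an independent copy of $Z$. Then $\bar b\le1$ and $\E\bar b=\Prob(y_1+Z-Z'\in Q)\to1$ as
$n\to\infty$. The integrand is bounded by $3$ and converges in probability to
$(1+2/F)\one\{F\ge1\}$. This proves \eqref{eq:far}.

Now let $\sigma=s$. With probability $1/2$ the variable $X_0$ is an atom, and by symmetry we may
take it to be $y_1$. At $x=y_1+sZ$ we have $F_1=F/s^d$ and
\[
|D_s(x)-y_1|\le\frac1{F_1}\Bigl[\sum_{i\ge2}F_i\,|y_i-y_1|+\int_Qf_s(x-y)\,|y-y_1|\,\dd y\Bigr].
\]
Given $(y_1,Z)$, the bracket has mean at most
$2\int_{\R^d}f_s(x-y)|y-y_1|\,\dd y\le2s(|Z|+\sqrt d)$. Markov's inequality gives \eqref{eq:near}.
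\end{proof}

Averaging over the intensity turns these two estimates into a count of jumps. With $t_0$ and $\ell$
from Lemma~\ref{lem:window}, set
\[
\lambda_\star=\frac4d\bigl(7+\log(1+16e^{-t_0})\bigr),\qquad\text{so that}\quad
\frac{28}d\le\lambda_\star\le\frac Cd .
\]

\begin{proposition}\label{prop:jumps}
Let $\lambda\ge\lambda_\star$, and write $\E_{t,n}$ for expectation under the data law $q_{t,n}$.
Then
\[
\liminf_{n\to\infty}\int_{t_0-\lambda}^{t_0+\ell}\E_{t,n}|Y_1-Y_{e^{-\lambda}}|^2\,\dd t
\ \ge\ \frac{e^{2(t_0-\lambda)}}{128}\,d\lambda .
\]
\end{proposition}

\begin{proof}
Take $s=e^{-\lambda}$ and $r=\frac12e^{t_0-\lambda}\sqrt d$. Then
$\Gamma=8e^{-t_0}(1+|Z|/\sqrt d)$, so $\E\Gamma\le16e^{-t_0}$. Since $\varrho$ is $1$-Lipschitz,
\[
\E_{t,n}|Y_1-Y_s|^2\ge\frac{r^2}4
\Bigl[\Prob\bigl(\varrho(Y_s)\le r/2\bigr)-\Prob\bigl(\varrho(Y_1)\le r\bigr)\Bigr].
\]
We insert Lemma~\ref{lem:detection}, with $F=e^{d(t-H)}$, and use \eqref{eq:volume}. The lower limit
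in $n$ of the left-hand side is at least $r^2/8$ times the expectation of
\begin{multline*}
\one\{H-\lambda\le t<H\}
-\one\{t\ge H-\lambda\}\min\bigl\{1,\Gamma e^{-d(t+\lambda-H)}\bigr\}\\
-2\,\one\{t\ge H\}\,e^{-d(t-H)}-4\,e^{-d(t-t_0+\lambda)} .
\end{multline*}
Integrate this expression over $t\in[t_0-\lambda,t_0+\ell]$. The first term gives $\lambda$ whenever
$H\in[t_0,t_0+\ell]$, hence at least $\lambda/2$ in expectation. The three subtracted terms give at
most $(1+\log(1+\Gamma))/d$, $2/d$ and $4/d$. By Jensen's inequality, their total expectation is at
most $\lambda_\star/4\le\lambda/4$. Fatou's lemma yields the lower bound $r^2\lambda/32$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The integrand in Proposition~\ref{prop:jumps} is at most $\omega_\nu(\lambda)^2$. For
$\lambda_\star\le\lambda\le\max\{\lambda_\star,1\}$ we obtain
\[
\omega_\nu(\lambda)^2\ge\frac{c\,d\lambda}{\ell+\lambda}\ge c\,d\min\{1,\lambda\sqrt{m_\nu}\}.
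\]
Since $m_\nu\le d^2$, this gives $\omega_\nu(\lambda_\star)\ge c\,m_\nu^{1/4}$. By
\eqref{eq:subadd}, $\omega_\nu(\lambda)\ge c\,m_\nu^{1/4}d\lambda$ for $\lambda<\lambda_\star$. Now
take $\lambda=-\log(1-a)\in[a,1]$. In both cases $a\,\omega_\nu(\lambda)\ge c\,\cR_{m_\nu}(a)$, and
Proposition~\ref{prop:modulus} concludes. \qed

\paragraph{Relation to prior work: random codes.}
That the variance of a log-likelihood sets the width of a decoding transition is classical in
channel coding (Polyanskiy et al., 2010). In Gaussian diffusion, this transition is the collapse
described by Biroli et al. (2024), and Xun and Price (2026) use random codes of varying rate for
query lower bounds. The construction closest to ours is that of Gao and Jiao (2026, Appendix E). They
mix random atoms with a Gaussian background and estimate the acceleration at points where posterior
weights compete. We compare two marginal laws of the denoised estimate instead. No derivative of $f$
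is estimated, which is why the argument covers general noise and finite steps.

\section{Sharp Bounds for Student and Gaussian Noise}
\label{app:student}

In this appendix $\nu=\nu_{d,k}$ with $21\le k\le\infty$, $m=\min\{d,k\}$, and $C$ is an absolute
constant.

\subsection{Moments of the Noise}

Define
\[
S(z)=-d-\langle z,\nabla\log f(z)\rangle,\qquad L(z)=\frac{\Delta f(z)}{2f(z)} .
\]
These are the logarithmic derivatives of $f$ under dilation and under the heat flow. We abbreviate
$S=S(Z)$ and $L=L(Z)$.

\begin{lemma}\label{lem:moments}
The following hold.
\begin{enumerate}
\item[(a)] $\|Z\|_{20}\le C\sqrt d$ and $\E[1+T^2\mid Z]\le Cw(Z)$.
\item[(b)] $\|S\|_8+\|L\|_8\le C\sqrt m$.
\item[(c)] Assumption~\ref{ass:noise} holds with $M=1$, and $m_\nu\ge m/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=\infty$ we have $T=1$, $S=2L=|Z|^2-d$ and $V_\nu=d/2$, so the claims are standard. Let
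$k<\infty$.

(a) The moment $\E T^{10}=(k-2)^{10}/\prod_{j=1}^{10}(k-2j)$ is bounded for $k\ge21$. Given $Z$, the
variable $1/T$ is Gamma with shape $(d+k)/2$ and rate $(k-2+|Z|^2)/2$. Hence
\[
\E[T^2\mid Z]=\frac{(k-2+|Z|^2)^2}{(d+k-2)(d+k-4)}\le Cw(Z).
\]

(b) Let $\Theta=(k-2)/(k-2+|Z|^2)=A/(A+|G|^2)$. This variable is
$\operatorname{Beta}(k/2,d/2)$ and is independent of $A+|G|^2$. Differentiating $f$ gives
\[
S=k-(d+k)\Theta,\qquad 2L=\frac{k-S}{k-2}\,(S+2-2\Theta).
\]
Thus $S\,(A+|G|^2)=k(|G|^2-d)-d(A-k)$. By independence and the central moments of chi-square laws,
\[
(d+k)\|S\|_{16}\le\|S\,(A+|G|^2)\|_{16}\le C(k\sqrt d+d\sqrt k),
\]
so $\|S\|_{16}\le C\sqrt m$. The factor $(k-S)/(k-2)$ is then bounded in $\mathbb L_{16}$, and the
bound on $L$ follows by the Cauchy--Schwarz inequality.

(c) Conditioning on $T$ reduces entropy. Therefore
$-\E\log f(Z)\ge\frac d2\log(2\pi e)+\frac d2\E\log T$, and
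$\E\log T\ge-\log\E[1/T]=\log\frac{k-2}k\ge-2$. Next, $\log f(Z)$ equals $\frac{d+k}2\log\Theta$ up
to a constant. The trigamma function $\psi_1$ satisfies
$-\psi_1'(x)=2\sum_{j\ge0}(x+j)^{-3}\le2x^{-2}$ for $x\ge2$. Hence
\[
V_\nu=\frac{(d+k)^2}4\Bigl[\psi_1\Bigl(\frac k2\Bigr)-\psi_1\Bigl(\frac{d+k}2\Bigr)\Bigr]
\le\frac{d(d+k)}k\le\frac{2d^2}m . \qedhere
\]
\end{proof}

Let $P_\tau F(x)=\E F(x+B_\tau)$ be the heat semigroup. The density of $\sigma Z+B_\tau$ is
$P_\tau f_\sigma$, and
\[
\partial_\sigma f_\sigma=\sigma^{-1}S(\cdot/\sigma)f_\sigma,\qquad
\partial_\tau P_\tau f_\sigma=\sigma^{-2}P_\tau\bigl(L(\cdot/\sigma)f_\sigma\bigr).
\]
Differentiating Bayes' formula therefore gives
\begin{align*}
\partial_\sigma D_{\sigma,\tau}(x)&=\sigma^{-1}\,\E\bigl[(X_0-D_{\sigma,\tau}(x))\,S\mid X_\sigma+B_\tau=x\bigr],\\
\partial_\tau D_{\sigma,\tau}(x)&=\sigma^{-2}\,\E\bigl[(X_0-D_{\sigma,\tau}(x))\,L\mid X_\sigma+B_\tau=x\bigr].
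\end{align*}
Since $q$ has compact support, $D_{\sigma,\tau}(x)$ is bounded and is $C^1$ in $(\sigma,\tau,x)$ up
to $\tau=0$. The two derivatives above are bounded in $x$ when $k<\infty$ and grow at most
quadratically when $k=\infty$. This justifies the differentiations under $P_\tau$ below.

For $\sigma\in[1/2,1]$ and $0\le\tau\le2$, conditional Jensen gives
$\|X_0-D_{\sigma,\tau}(X_\sigma+B_\tau)\|_8\le2\|\sigma Z+B_\tau\|_8\le C\sqrt d$. With
Lemma~\ref{lem:moments}(b), we get
\begin{equation}\label{eq:param}
\|(\partial_\sigma D_{\sigma,\tau})(X_\sigma+B_\tau)\|_4
+\|(\partial_\tau D_{\sigma,\tau})(X_\sigma+B_\tau)\|_4\le C\sqrt{dm}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:stability}}

By scaling it suffices to treat $\sigma=1$ and $\tau\le8$. Write $X=X_1$. We append the weight to
the noise as an extra coordinate:
\[
\Xi_\tau=\bigl(Z+B_\tau,\ \sqrt d\,w(Z)\bigr)\in\R^{d+1},\qquad
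\eta_\tau(x)=\E[\Xi_\tau\mid X+B_\tau=x],\qquad J(\tau)=\E|\eta_\tau(X+B_\tau)|^4 .
\]
Lemma~\ref{lem:moments}(a) gives $\|\Xi_\tau\|_5\le C\sqrt d$.

\paragraph{The function $J$ varies slowly.}
Let $p_\tau$ be the density of $X+B_\tau$. We have $\frac12\Delta(wf)=(wL+R)f$, where
\[
R(z)=\langle\nabla w(z),\nabla\log f(z)\rangle+\tfrac12\Delta w(z)
=\frac{|z|^2\,(4-2d-4S(z))}{d^2},\qquad \|R(Z)\|_4\le C .
\]
The first $d$ coordinates of $p_\tau(x)\eta_\tau(x)$ are $\int(x-y)\,P_\tau f(x-y)\,q(\dd y)$, and
the last one is $\sqrt d\int P_\tau(wf)(x-y)\,q(\dd y)$. Hence, conditioning on $X+B_\tau=x$,
\[
\partial_\tau p_\tau=p_\tau\,\E[L\mid x],\qquad
\partial_\tau(p_\tau\eta_\tau)=p_\tau\,\E\bigl[L\,\Xi_\tau+(0,\sqrt d\,R(Z))\mid x\bigr].
\]
Also $\partial_\tau(p_\tau|\eta_\tau|^4)
=4|\eta_\tau|^2\langle\eta_\tau,\partial_\tau(p_\tau\eta_\tau)\rangle-3|\eta_\tau|^4\partial_\tau p_\tau$.
The H\"older and conditional Jensen inequalities give
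\[
\int\bigl|\partial_\tau(p_\tau|\eta_\tau|^4)\bigr|\,\dd x
\le7\|\Xi_\tau\|_5^4\|L\|_5+4\sqrt d\,\|\Xi_\tau\|_4^3\|R(Z)\|_4\le Cd^2\sqrt m .
\]
By Fubini's theorem, $|J(\tau)-J(0)|\le C\tau d^2\sqrt m$.

\paragraph{Uniform convexity.}
For any vectors $u,u'$,
\[
|u|^4-|u'|^4-4|u'|^2\langle u',u-u'\rangle
=(|u|^2-|u'|^2)^2+2|u'|^2|u-u'|^2\ \ge\ \tfrac14|u|^2|u-u'|^2 .
\]
The inequality uses the second term if $|u'|\ge|u|/2$, and the first term otherwise. Apply it to
\[
U=\E[\Xi_\tau\mid X,B_\tau]=\eta_0(X)+(B_\tau,0),\qquad
U'=\eta_\tau(X+B_\tau)=\E[U\mid X+B_\tau].
\]
The inner-product term has mean zero. Expanding the fourth power gives
$\E|U|^4\le J(0)+C\tau d^2$. Therefore
\[
\E\bigl[|U|^2|U-U'|^2\bigr]\le4\bigl(\E|U|^4-J(\tau)\bigr)\le C\tau d^2\sqrt m .
\]
The first $d$ coordinates of $U-U'$ are $D_{1,\tau}(X+B_\tau)-D_1(X)$. Since $w\ge1$, the last
coordinate of $U$ gives $|U|^2\ge d\,\E[w(Z)\mid X,B_\tau]$. Dividing by $d$ proves the lemma. \qed

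\subsection{Proof of Theorem~\ref{thm:student}}

For $\sigma\in[1/2,1]$ and a field $F$, write $\|F\|_w^2=\E[w(Z)|F(X_\sigma)|^2]$. This norm
dominates $\|F(X_\sigma)\|_2$.

\paragraph{The quadratic regime.}
Write $B_\tau=\sqrt\tau\,G'$, divide Lemma~\ref{lem:stability} by $\tau$, and let $\tau\to0$. The
difference quotient tends to $\nabla D_\sigma(X_\sigma)G'$, so Fatou's lemma gives
$\|\nabla D_\sigma\|_w^2\le Cd\sqrt m$. Moreover,
$|v_\sigma(X_\sigma)|^2\le\E[|Z|^2\mid X_\sigma]\le d\,\E[w(Z)\mid X_\sigma]$. With
\eqref{eq:param} at $\tau=0$ and $m\le d$,
\[
\|\dot Y_\sigma\|_2=\|(\partial_\sigma D_\sigma+\nabla D_\sigma\,v_\sigma)(X_\sigma)\|_2
\le C\sqrt{dm}+\sqrt d\,\|\nabla D_\sigma\|_w\le C\,d\,m^{1/4}.
\]
Hence
\begin{equation}\label{eq:lip}
\omega_\nu(\lambda)\le C\,d\,m^{1/4}\lambda\qquad\text{for }\lambda\le\log2 .
\end{equation}

\paragraph{A smoothed denoiser.}
Fix $\lambda\le\min\{\log2,m^{-1/2}\}$ and put $\varepsilon^2=\lambda d\sqrt m$. The restriction on
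$\lambda$ ensures that $\sqrt{dm}\le\varepsilon/\lambda$. Let $\chi$ be a fixed smooth probability
density with compact support in $(1,2)$, and define
\[
u_{\sigma,\tau}=P_\tau D_{\sigma,\tau},\qquad
g_\sigma=\int\chi(\theta)\,u_{\sigma,\theta\lambda}\,\dd\theta .
\]
For a bounded field $F$, Parseval's identity for Hermite polynomials reads
\[
P_\tau(|F|^2)(x)=\sum_{j\ge0}\frac{\tau^j}{j!}\,|\nabla^jP_\tau F(x)|^2 .
\]
For each fixed $x$, apply it to $F=D_{\sigma,\tau}(\cdot)-D_\sigma(x)$ and keep three terms.
Lemma~\ref{lem:stability} then gives
\[
\|u_{\sigma,\tau}-D_\sigma\|_w^2+\tau\|\nabla u_{\sigma,\tau}\|_w^2
+\tfrac{\tau^2}2\|\nabla^2u_{\sigma,\tau}\|_w^2\le C\varepsilon^2
\qquad\text{for }\lambda\le\tau\le2\lambda .
\]
Averaging over $\tau$ and using $\lambda\le1$,
\begin{equation}\label{eq:g1}
\|g_\sigma-D_\sigma\|_w\le C\varepsilon,\qquad
\|\nabla g_\sigma\|_w+\|\nabla^2g_\sigma\|_w\le C\varepsilon/\lambda .
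\end{equation}
For the Laplacian we use
$\frac12\Delta u_{\sigma,\tau}=\partial_\tau u_{\sigma,\tau}-P_\tau\partial_\tau D_{\sigma,\tau}$.
Integrating by parts in $\theta$, and using $\int\chi'=0$,
\[
\tfrac12\Delta g_\sigma
=-\frac1\lambda\int\chi'(\theta)\,(u_{\sigma,\theta\lambda}-D_\sigma)\,\dd\theta
-\int\chi(\theta)\,\bigl[P_\tau\partial_\tau D_{\sigma,\tau}\bigr]_{\tau=\theta\lambda}\,\dd\theta .
\]
By Jensen's inequality, \eqref{eq:param} and $\|w(Z)\|_2\le C$, the fields
$P_\tau\partial_\tau D_{\sigma,\tau}$ and $P_\tau\partial_\sigma D_{\sigma,\tau}$ have
$\|\cdot\|_w$-norm at most $C\sqrt{dm}$. Consequently,
\begin{equation}\label{eq:g2}
\|\Delta g_\sigma\|_w+\|\partial_\sigma g_\sigma\|_w\le C\varepsilon/\lambda .
\end{equation}

\paragraph{Its derivative along the flow.}
For a smooth function $\varphi$ with bounded derivatives, the Ornstein--Uhlenbeck generator
satisfies
\[
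\E\bigl(\langle G,\nabla\varphi(G)\rangle-\Delta\varphi(G)\bigr)^2
=\E|\nabla\varphi(G)|^2+\E|\nabla^2\varphi(G)|^2 .
\]
On the $j$th Hermite component, this is the identity $j^2=j+j(j-1)$. Conditionally on $(X_0,T)$,
apply it to each coordinate of $G\mapsto g_\sigma(X_0+\sigma\sqrt T\,G)$. We obtain
\[
\sigma^2\,\E|\nabla g_\sigma(X_\sigma)Z|^2
\le2\,\E\Bigl[\sigma^2T\,|\nabla g_\sigma(X_\sigma)|^2
+\sigma^4T^2\bigl(|\nabla^2g_\sigma(X_\sigma)|^2+|\Delta g_\sigma(X_\sigma)|^2\bigr)\Bigr].
\]
Condition the right-hand side on $(X_0,Z)$ and use Lemma~\ref{lem:moments}(a). By \eqref{eq:g1} and
\eqref{eq:g2}, it is at most $C\varepsilon^2/\lambda^2$. Since
$v_\sigma(X_\sigma)=\E[Z\mid X_\sigma]$,
\[
\Bigl\|\frac{\dd}{\dd\sigma}g_\sigma(x_\sigma)\Bigr\|_2
\le\|\partial_\sigma g_\sigma\|_w+\|\nabla g_\sigma(X_\sigma)Z\|_2\le C\varepsilon/\lambda .
\]
For $h\le\lambda$, integrate this bound over $[e^{-h},1]$ and apply the first inequality of
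\eqref{eq:g1} at both endpoints. This gives $\|Y_1-Y_{e^{-h}}\|_2\le C\varepsilon$, that is,
\begin{equation}\label{eq:holder}
\omega_\nu(\lambda)\le C\sqrt d\,m^{1/4}\lambda^{1/2}.
\end{equation}
For $\lambda>m^{-1/2}$, the same inequality follows from \eqref{eq:trivial}.

\paragraph{Conclusion.}
Proposition~\ref{prop:modulus}, together with \eqref{eq:trivial}, \eqref{eq:lip} and
\eqref{eq:holder}, gives $\cB_\nu(a)\le C\cR_m(a)$. The lower bound follows from
Theorem~\ref{thm:lower} and Lemma~\ref{lem:moments}(c).

Finally, let $q$ be an arbitrary Borel law, with $v_\sigma(x)=\E[Z\mid X_\sigma=x]$ and
$D_\sigma(x)=x-\sigma v_\sigma(x)$. The functions $f_\sigma(z)$ and $zf_\sigma(z)$ and their first
derivatives are bounded, locally uniformly in $\sigma$. Hence $v$ is $C^1$, and the result quoted in
Appendix~\ref{app:setting} defines the flow from almost every point. Condition $q$ on balls of
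growing radius. The corresponding densities and velocities converge locally uniformly, so the
trajectories converge from almost every starting point. Fatou's lemma passes the bound to $q$. \qed

\paragraph{Relation to prior work: Jacobian bounds and heavy tails.}
For Gaussian noise, the mean squared Jacobian of the denoiser is a derivative of the estimation
error, a fact used by Benton et al. (2024). Jain and Zhang (2025) differentiate higher moments of the
score to obtain weighted versions, and Gao and Jiao (2026, Proposition 5.1) find the sharp order
$d^{3/2}$ at a single level. Lemma~\ref{lem:stability} carries this idea over to noise that is not
generated by the heat flow. The passage from \eqref{eq:g1} and \eqref{eq:g2} to \eqref{eq:holder}
follows the usual smoothing scheme of real interpolation. For non-Gaussian sources, Guan et al.
(2025) prove Wasserstein bounds under a tail condition on the data, and Zhou et al. (2026) prove
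total variation bounds. We are not aware of an earlier determination of the worst-case one-step bias
for a non-Gaussian noise.

\section{Accumulated Bias}
\label{app:sum}

We prove Theorem~\ref{thm:sum}. The constants $c$ depend only on $M$. Note that $a_j\le1/2$, and put
$\lambda_j=-\log(1-a_j)$.

\paragraph{A bound integrated over noise levels.}
Let $t_1=t_0-\max\{\lambda_\star,1\}$, take the random data law $q=q_{t_1,n}$, and write
$\zeta=\zeta_q$. The dilation of $q$ by $e^u$ is distributed as $q_{t_1+u,n}$. By
\eqref{eq:scaling},
\[
\int_0^\infty\E|\zeta(u)-\zeta(u+\lambda)|^2\,\dd u
=\int_0^\infty e^{-2u}\,\E_{t_1+u,n}|Y_1-Y_{e^{-\lambda}}|^2\,\dd u .
\]
We have $t_0+\ell-t_1\le C$. By Proposition~\ref{prop:jumps}, we can therefore fix $n$ so that this
integral is at least $c\,d\lambda$ for each of the finitely many values
$\lambda=\max\{\lambda_j,\lambda_\star\}$.

Consider the curve $\bar\zeta(t)=(\zeta(t+u)-\zeta(u))_{u\ge0}$ in
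$\mathbb L_2(\dd u\otimes\Prob)$. It is bounded and continuous, by \eqref{eq:trivial} and dominated
convergence. The previous bound and \eqref{eq:subadd} give
$\omega_{\bar\zeta}(\lambda_j)\ge c\min\{\sqrt{d\lambda_j},\,d\lambda_j\}$. Applying
Lemma~\ref{lem:curve} to $\bar\zeta$ and using \eqref{eq:bias-curve}, we get
\begin{equation}\label{eq:integrated}
\int_0^\infty\E\,\delta_q(e^{-u},a_j)^2\,\dd u\ \ge\ c\,\cR_1(a_j)^2\qquad\text{for every }j .
\end{equation}

\paragraph{Random dilation.}
Let $\tilde q$ be the dilation of $q$ by $e^U$, where $U$ is independent of $q$ and has density
$\frac12e^{-2u}$ on $[-\log2,\infty)$. By \eqref{eq:scaling}, $\sigma_j\ge1/2$ and
\eqref{eq:integrated},
\[
\E\,\delta_{\tilde q}(\sigma_j,a_j)^2
=\frac12\int_{-\log2}^\infty\E\,\delta_q(\sigma_je^{-u},a_j)^2\,\dd u\ \ge\ c\,\cR_1(a_j)^2 .
\]
Apply the law of large numbers to independent copies of $\tilde q$. After halving $c$, it provides
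compactly supported laws $q^1,\dots,q^N$ with
$N^{-1}\sum_i\delta_{q^i}(\sigma_j,a_j)^2\ge c\,\cR_1(a_j)^2$ for all $j$.

\paragraph{Distant copies.}
Fix a unit vector $\mathbf e$. Let $q_R$ be the uniform mixture of the laws $q^i$ translated by
$iR\mathbf e$. Recenter at the $i$th copy and let $R\to\infty$. Since $|z|f(z)\to0$, the other copies
make vanishing contributions to the noisy density and to the density times the velocity, locally
uniformly on $[1/2,1]\times\R^d$. The velocity of $q_R$ thus converges locally uniformly to that of
$q^i$. The limit is $C^1$ and has a global flow, so the exact steps and the predictor steps converge
pointwise.

The noisy density of $q_R$ is at least $1/N$ times that of the $i$th copy. Integrate the squared
one-step error over the $N$ disjoint balls of radius $R/3$ around the points $iR\mathbf e$. Fatou's
lemma gives
\[
\liminf_{R\to\infty}\delta_{q_R}(\sigma_j,a_j)^2\ge\frac1N\sum_{i=1}^N\delta_{q^i}(\sigma_j,a_j)^2 .
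\]
For large $R$, the law $q_R$ therefore satisfies the first claim.

\paragraph{Summation.}
We have $\sum_ja_j\ge\sigma_0-\sigma_K=1/2$, so the steps with $a_j\ge1/(4K)$ contribute at least
$1/4$ to this sum. The ratio $\cR_1(a)/a=\min\{\sqrt{da},\,da\}$ is increasing in $a$. Hence
\[
\sum_j\cR_1(a_j)\ge\frac14\min\Bigl\{\sqrt{\frac d{4K}},\ \frac d{4K}\Bigr\},
\]
which proves the lower bound on the sum. For equally spaced levels, $a_j\le1/K$. The upper bound
then follows from Theorem~\ref{thm:student} and $\cR_m\le k^{1/4}\cR_1$. \qed

\end{document}
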